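# Almost sure inconsistency for the number of clusters in infinite mixture models with bounded or normal-tailed atoms

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The posterior number of distinct latent values in a nonparametric hierarchical model is often used to estimate the number of components of a finite mixture. This is known to fail for the Dirichlet process and several related families. We show that, for almost sure convergence, the failure is universal when the kernel is regular and the parameter space is compact. Take any fixed prior that has the $k$-component mixtures in its support but gives them probability zero. Then, at every $k$-component truth outside a meagre set, the posterior probability of $k$ clusters almost surely has lower limit zero. For normal mean mixtures on the whole line, with independent atoms and arbitrary independent weights, the same holds if the reference density has normal or lighter tails, as measured by its logarithmic derivative. This threshold is sharp. For each bounded, positive, smooth reference density with heavier tails in the same sense, we construct a prior with infinitely many atoms that is almost surely consistent at every finite mixture. In the two negative settings, and for $k\geqslant2$, no hyperprior makes the beta two-parameter process consistent even in probability, except on a meagre set. The main proof treats the arrival of a new cluster as a change-point and shows that the posterior must raise false alarms.

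*Some key words:* Baire category; Beta two-parameter process; False alarm; Nonparametric hierarchical model; Normal mean mixture; Number of components; Posterior consistency; Random probability measure.

## 1. INTRODUCTION

### 1·1. *The number of clusters in a nonparametric hierarchical model*

We study inference about the number of mixture components in the model

$$
\begin{aligned}(X_i\mid Y_i)&\sim f(\cdot\mid Y_i)\quad(i=1,2,\ldots),\\ (Y_i\mid P)&\sim P,\\ P&\sim\Pi,\end{aligned}\tag{1}
$$

with conditional independence at each level. The $X_i$ are observed, and the latent $Y_i$ lie in a closed convex set $\mathscr Y\subset\Re^d$ with nonempty interior. The prior $\Pi$ does not depend on the sample size. Most priors in use have the form

$$
P=\sum_{i=1}^\infty p_i\delta_{Z_i},\tag{2}
$$

where the atoms $Z_i$ are independent draws from a reference distribution $H$, and the random probability vector $(p_i)$ is independent of them. The beta two-parameter process $\mathscr B(a,b,H)$ of Ishwaran & Zarepour (2000) has $p_i=V_i\prod_{j<i}(1-V_j)$ with independent $\mathrm{Be}(a,b)$ variables $V_i$. The Dirichlet process is $\mathscr B(1,\alpha,H)$.

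Let $C_n$ be the number of distinct values among $Y_1,\ldots,Y_n$. Ishwaran & Zarepour (2000) observed that, under $\mathscr B(\alpha,1,H)$ with a prior on $\alpha$, the posterior of $C_n$ lay near the true number of components in a simulated example. They suggested that this process might suit finite mixture modelling. Behind the suggestion is a general question. Can a random probability measure with infinitely many atoms be designed so that the posterior of $C_n$ settles on the true number of components?

Write $\mathrm{pr}$ and $E$ for the joint law (1), and $\mathrm{pr}_P$ and $E_P$ for the law when the mixing measure is fixed at $P$, so that the data have density $f_P(x)=\int f(x\mid y)P(dy)$. Let $\mathscr G_k$ be the set of probability measures supported on exactly $k$ interior points of $\mathscr Y$, with the topology and Lebesgue measure given by the weights and atoms. Put

$$
\pi_n=\mathrm{pr}(C_n=k\mid X_1,\ldots,X_n).
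$$

We call the posterior strongly consistent at $G\in\mathscr G_k$ if $\mathrm{pr}_G(\pi_n\to1)=1$.

### 1·2. *Earlier work and new results*

Priors that give positive mass to each $\mathscr G_k$ can recover the number of components almost surely; see Nobile (1994), Guha, Ho & Nguyen (2021) and Miller (2023). In the other direction, Miller & Harrison (2013, 2014) proved inconsistency for Dirichlet and Pitman–Yor processes. Alamichel et al. (2024) extended this to Gibbs-type priors and some finite approximations. These results rest on a lower bound for the prior odds of splitting a singleton from a cluster, which must be checked family by family and can be destroyed by a hyperprior. Indeed, Ascolani et al. (2023) obtained consistency in probability for the Dirichlet process with random $\alpha$, for separated components with bounded support. Zeng, Miller & Duan (2023) obtained strong consistency with a stick-breaking prior that changes with $n$; see also Ohn & Lin (2023). For the Dirichlet process with a fixed, sufficiently large $\alpha$, Ascolani (2026) showed that the posterior number of clusters grows like $\log n$.

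Our Theorem 1 applies to all priors at once when the kernel is regular and $\mathscr Y$ is compact. If the prior supports the $k$-point measures but gives them no mass, then $\liminf\pi_n=0$ almost surely at all $G\in\mathscr G_k$ outside a meagre set. The theorem also covers normal mean mixtures on the line under any such prior of the form (2) with a normal or lighter-tailed $H$. Theorem 3 shows that for this kernel the answer is reversed when $H$ has a bounded smooth density with heavier tails. Thus it is the tail of the reference distribution that decides whether suitable weights exist.

The idea of the proof is as follows. Under the prior a further cluster eventually appears, and $\pi_n$ eventually falls. Regard its first fall below a level $\varepsilon$ as an alarm. As in the detection problem of Shiryaev (1963), the probability that the alarm is false is the mean of $\pi_n$ at the alarm time. If $\pi_n$ cannot jump far past the level, a fixed fraction of alarms are false, and these occur on data generated by a $k$-component mixture. A Baire category argument converts this statement about the prior into one about fixed truths. Category arguments were used for Bayesian inconsistency by Freedman (1965), who treated generic priors, and for almost sure testing by Dembo & Peres (1994).

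Section 2 collects two preliminary lemmas. The negative results are in § 3, the construction for heavy-tailed $H$ is in § 4, and § 5 discusses the scope of the results.

## 2. REGULAR KERNELS AND NEARLY FINITE MIXING MEASURES

### 2·1. *Regular kernels*

For a twice continuously differentiable $\psi$ on $\mathscr Y$, let $\|\psi\|_K$ be the largest absolute value on $K$ of $\psi$ and its partial derivatives of order at most two, and let $\|\psi\|=\|\psi\|_{\mathscr Y}$. We call the kernel regular if $f(x\mid\cdot)$ is positive, bounded and twice continuously differentiable for each $x$, and the following hold.

*Condition* 1. For each compact $K\subset\mathscr Y$, the function $M_K(x)=\|f(x\mid\cdot)\|_K/\inf_{y\in K}f(x\mid y)$ satisfies

$$
\sup_{y\in K}\int M_K(x)^3f(x\mid y)\,dx<\infty.\tag{3}
$$

*Condition* 2. Every smooth compactly supported function on $\Re^d$ is a limit in $\|\cdot\|$ of functions $y\mapsto\int\xi(x)f(x\mid y)\,dx$ with $\xi$ bounded.

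The normal, logistic and Student $t$ location families are regular. Condition 1 is a direct calculation. Condition 2 holds because their characteristic functions do not vanish, so that every function with a smooth compactly supported Fourier transform has the required form. The Poisson family with mean in a compact subinterval of $(0,\infty)$ is also regular, by polynomial approximation.

Fix $G_0=\sum_{j=1}^kw_j\delta_{\theta_j}\in\mathscr G_k$. Throughout, $c$ and $C$ are positive constants that may depend on the model and on $G_0$, and may change from line to line. The next lemma is a local identifiability inequality of the kind found in Chen (1995) and Gassiat & van Handel (2014).

**LEMMA 1.** *For a regular kernel there are a bounded vector-valued function $\xi$ and $\delta_0>0$ with the following property. Put $\mu(P)=E_P\,\xi(X_1)$ and $\rho(P)=|\mu(P)-\mu(G_0)|$. If $G$ is supported on at most $k$ points and $\rho(G)\leqslant\delta_0$, then $G\in\mathscr G_k$ and, for all $P$ and $\psi$,*

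$$
\Bigl|\int\psi\,dP-\int\psi\,dG\Bigr|\leqslant C\|\psi\|\,|\mu(P)-\mu(G)|.\tag{4}
$$

*Proof.* Let $\mathscr L$ be the space of functions of finite norm having the form in Condition 2. It contains the constants. By Condition 2 it has a finite-dimensional subspace $\mathscr L_0$ that is mapped bijectively onto all possible values and gradients at $\theta_1,\ldots,\theta_k$. This remains true at $\theta'=(\theta_1',\ldots,\theta_k')$ near $\theta$, with uniformly bounded inverse. Let $\mathscr I_{\theta'}\psi\in\mathscr L_0$ have the same values and gradients as $\psi$ at the $\theta'_j$, and let $\Delta_{\theta'}(y)=\min(1,\min_j|y-\theta_j'|^2)$.

Take a smooth $\psi_0$ that equals $|y-\theta_j|^2$ near each $\theta_j$, is positive elsewhere, and equals one outside a compact set. If $\psi_1\in\mathscr L$ is close enough to $\psi_0$, and $\theta'$ to $\theta$, then $\psi_1-\mathscr I_{\theta'}\psi_1$ is close to $\psi_0$ in norm and vanishes with its gradient at each $\theta_j'$. It is therefore at least $c\Delta_{\theta'}$.

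Let $\xi$ consist of bounded functions representing $\psi_1$ and a basis of $\mathscr L_0$. For $G$ supported on $\theta'$ we obtain

$$
\int\Delta_{\theta'}\,dP\leqslant C|\mu(P)-\mu(G)|,\qquad\Bigl|\int\mathscr I_{\theta'}\psi\,d(P-G)\Bigr|\leqslant C\|\psi\|\,|\mu(P)-\mu(G)|.
$$

Taylor's theorem gives $|\psi-\mathscr I_{\theta'}\psi|\leqslant C\|\psi\|\Delta_{\theta'}$, so (4) holds for such $G$. The case $G=G_0$ shows that $\rho(P)\to0$ implies $P\to G_0$ weakly. Hence, for small $\delta_0$, every $G$ in the statement has one atom near each $\theta_j$. □

Write $\Delta=\Delta_\theta$ and $\mu_0=\mu(G_0)$, and let $I_1,\ldots,I_k$ be small disjoint closed balls centred at the $\theta_j$. The functions $1_{I_j}(y)$ and $(y-\theta_j)1_{I_j}(y)$ differ from smooth compactly supported functions by at most $C\Delta$. Therefore

$$
\int\Delta\,dP+\sum_j|P(I_j)-w_j|+\sum_j\Bigl|\int_{I_j}(y-\theta_j)\,P(dy)\Bigr|\leqslant C\rho(P).\tag{5}
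$$

We reduce $\delta_0$ so that $P(I_j)\geqslant w_j/2$ whenever $\rho(P)\leqslant\delta_0$. For $T_n=n^{-1}\sum_{i\leqslant n}\xi(X_i)$, Hoeffding's inequality gives, for all $P$ and $v>0$,

$$
\mathrm{pr}_P\{|T_n-\mu(P)|>v\}\leqslant Ce^{-cnv^2}.\tag{6}
$$

### 2·2. *The mass outside $k$ atoms*

Let $S$ be the set of the $k$ heaviest atoms of $P$, or all its atoms if there are fewer. Ties are broken by a fixed measurable rule, and by index for (2) with nonatomic $H$. Put $r=1-P(S)$ and write

$$
P=(1-r)\bar P+rQ,\tag{7}
$$

where $\bar P$ and $Q$ are the normalised restrictions of $P$ to $S$ and its complement. Then $|\mu(P)-\mu(\bar P)|\leqslant Cr$. Let $U_n=1-P(\{Y_1,\ldots,Y_n\})$ be the unseen mass. If $C_n\leqslant k$, then $U_n\geqslant r$.

**LEMMA 2.** *Let $P$ be fixed and let $Y_1,\ldots,Y_n$ be independent, the law of $Y_i$ being at least $\omega_iP$ on a set $K$. The probability that $C_n\leqslant k$ and $P(K\setminus\{Y_1,\ldots,Y_n\})>t$ is at most $2^k\exp(-t\sum_i\omega_i/2)$.*

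*Proof.* The masses $W_i=P(K\setminus\{Y_1,\ldots,Y_i\})$ are nonincreasing. When $W_{i-1}>t$, the value $Y_i$ is new with conditional probability at least $t\omega_i$. So the mean of $2^{-C_i}1(W_i>t)$ is multiplied by at most $1-t\omega_i/2$ at step $i$. □

In particular $\mathrm{pr}(C_n\leqslant k,\,U_n>t)\leqslant2^ke^{-nt/2}$.

## 3. INCONSISTENCY FOR BOUNDED OR NORMAL-TAILED ATOMS

### 3·1. *The main result*

We work in either of two settings.

*Setting* A. The space $\mathscr Y$ is compact, the kernel is regular and $\Pi$ is arbitrary.

*Setting* B. Here $\mathscr Y=\Re$ and $f(x\mid y)=\phi(x-y)$, where $\phi$ is the standard normal density. The prior has the form (2), with arbitrary weights, and $H$ has a positive continuously differentiable density $h$ such that

$$
\limsup_{|y|\to\infty}\frac{h'(y)}{y\,h(y)}<0.\tag{8}
$$

Every normal $H$ satisfies (8), whatever its variance. With $\bar H(t)=H(|y|>t)$, integration of (8) gives a constant $c_0>0$ such that, for large $t$ and all $s\geqslant0$,

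$$
\bar H(t+s)\leqslant e^{-c_0st}\bar H(t).\tag{9}
$$

The following optional condition says that a small $r$ carries only bounded information about $\bar P$.

*Condition* 3. Each point of $\mathscr G_k$ has a neighbourhood on which the measures $\mathrm{pr}(r\leqslant t,\ \bar P\in\cdot\,)$ have Lebesgue densities whose supremum is at most a fixed multiple of their infimum, for all small $t$.

**THEOREM 1.** *In Setting A or B, fix $k\geqslant1$. Suppose that the weak support of $\Pi$ contains $\mathscr G_k$, and that $P$ is supported on exactly $k$ points with prior probability zero. Then*

$$
\mathrm{pr}_G\Bigl(\liminf_{n\to\infty}\pi_n=0\Bigr)=1
$$

*for all $G\in\mathscr G_k$ outside a meagre set. Under Condition 3 the exceptional set also has Lebesgue measure zero.*

A meagre set is a countable union of nowhere dense sets, so strong consistency cannot hold throughout any nonempty open subset of $\mathscr G_k$. The support assumption is needed for the posterior of $P$ itself to be consistent on $\mathscr G_k$. Setting A allows dependent or repulsive atoms, weights that depend on the atoms, and hyperpriors of any kind. Both settings include the truncation and weak limit approximations of Ishwaran & Zarepour (2000), with any fixed number $N>k$ of atoms and any prior on $\alpha$. The Remark in § 4·2 shows that Condition 3 cannot be dropped from the last assertion.

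### 3·2. *Consistency forces a thick prior*

Define the finite measure $\nu_{t,u}$ and its total mass $F(t,u)$ by

$$
\nu_{t,u}(\cdot)=\mathrm{pr}\{r\leqslant t,\ \rho(\bar P)\leqslant u,\ \bar P\in\cdot\,\},\qquad F(t,u)=\mathrm{pr}\{r\leqslant t,\ \rho(\bar P)\leqslant u\}.
$$

We have assumed no lower bound on $F$. The next lemma derives one from the behaviour of the posterior.

**LEMMA 3.** *In Setting A or B there is $q>1$, not depending on $G_0$, with the following property. Let $G_0$ be in the support of $\Pi$, with $\liminf E_{G_0}\pi_n>0$, and let $0<\delta\leqslant\delta_0/8$ and $0<\beta<1$. Suppose that*

$$
\int E_G\pi_n\,\nu_{t,u}(dG)\geqslant\beta F(t,u)
$$

*for all large $n$, small $t$ and $u\in[\delta,2\delta]$. Then, for each $A>\log(1/\beta)/\log q$, we have $F(t,2\delta)\geqslant\{\log(1/t)\}^{-A}$ for all small $t$.*

*Proof. Step* 1: *a small remainder is invisible.* For some $\kappa\in(0,1]$ not depending on $G_0$,

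$$
E\Bigl(\int f_Q^{1+\kappa}f_{\bar P}^{-\kappa}\Bigm|r,\bar P\Bigr)\leqslant C\quad\text{when }0<r<1,\ \rho(\bar P)\leqslant\delta_0.\tag{10}
$$

In Setting A take $\kappa=1$ and use $f_Q/f_{\bar P}\leqslant M_{\mathscr Y}$. In Setting B we have $f_{\bar P}(x)\geqslant c\phi(x-\theta')$ for some $\theta'\in I_1$. By Jensen's inequality the integral is at most $C\int\exp\{\kappa(y-\theta')^2\}Q(dy)$. The conditional mean of $Q$ is $H$, and (9) gives $\bar H(2t)\leqslant e^{-c_0t^2}$, so (10) holds for small $\kappa$.

Put $t_n=n^{-1+\kappa/3}$ and define $q>1$ by $t_n^q=n^{-1+\kappa/6}$. Since $\{(1+z)^{1/2}-1\}^2\leqslant|z|^{1+\kappa}$ for $z\geqslant-1$, the squared Hellinger distance between $f_P$ and $f_{\bar P}$ has conditional mean at most $Cr^{1+\kappa}$. For $r\leqslant t_n$, the total variation distance between their $n$-fold products therefore has conditional mean at most $C(nt_n^{1+\kappa})^{1/2}=o(1)$.

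*Step* 2: *$k$ clusters require a still smaller remainder.* Let $K=\mathscr Y$ in Setting A, and let $K$ be compact with $H(K)\geqslant3/4$ in Setting B. Put $\omega(x)=\inf_Kf(x\mid\cdot)/\sup_{\mathscr Y}f(x\mid\cdot)$. Given $P$ and the data, the $Y_i$ are independent with laws at least $\omega(X_i)P$ on $K$.

In Setting B, given the weights, allocations, occupied atoms and data, the unoccupied atoms are independent draws from $H$. By Markov's inequality, at least half the unseen mass then lies in $K$ with conditional probability at least $1/2$. In Setting A all of it does. With $\pi_n'=\mathrm{pr}(r\leqslant t_n^q\mid X_1,\ldots,X_n)$, Lemma 2 gives

$$
\pi_n\leqslant\pi_n'+2^{k+1}\exp\Bigl\{-t_n^q\sum_{i\leqslant n}\omega(X_i)/4\Bigr\}.
$$

Here $0<\omega\leqslant1$, $nt_n^q\to\infty$, and $E_G\omega(X_1)\geqslant c$ for $G\in\mathscr G_k$ with $\rho(G)\leqslant\delta_0$. Hence $E_G\pi_n'\geqslant E_G\pi_n-o(1)$ uniformly over such $G$. Also, if $v\geqslant Ct_n^q$, then (6) gives

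$$
E\{\pi_n'1(|T_n-\mu_0|\leqslant u+v)\}\leqslant F(t_n^q,u+3v)+Ce^{-cnv^2}.\tag{11}
$$

*Step* 3: *a crude bound.* We argue as in Schwartz (1965). Take $u=0$ and $v=\delta/3$. The variable in braces in (11) lies in $[0,1]$, and its mean under $G_0$ is eventually at least some $\beta_0>0$. By the data processing inequality its mean under $P$ is at least

$$
\exp[-\{n\,\mathrm{KL}(f_{G_0},f_P)+\log2\}/\beta_0],
$$

where KL denotes Kullback–Leibler divergence. As $P\to G_0$ weakly, $f_P\to f_{G_0}$ pointwise and eventually $f_{G_0}/f_P\leqslant2M_{\cup I_j}$. So the divergence tends to zero, by Fatou's lemma.

Since $G_0$ is in the support, the left side of (11) is $e^{-o(n)}$. Thus $F(t_n^q,\delta)\geqslant e^{-n}$ for large $n$. Replacing $n$ by $\lceil n^{1/q}\rceil$ gives $F(t_n,\delta)\geqslant\exp(-2n^{1/q})$.

*Step* 4: *iteration.* Now take $u\in[\delta,2\delta]$ and $v_n=n^{-(q-1)/(4q)}$. By Step 3 the last term in (11) is $o\{F(t_n,\delta)\}$. Restrict the expectation in (11) to $r\leqslant t_n$ and $\rho(\bar P)\leqslant u$. Steps 1 and 2 and the hypothesis show that it is at least $\{\beta-o(1)\}F(t_n,u)$. Hence, for $0<\beta'<\beta$ and large $n$,

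$$
F(t_n^q,u+3v_n)\geqslant\beta'F(t_n,u)\quad(\delta\leqslant u\leqslant2\delta).
$$

Apply this along $n_{j+1}=\lfloor n_j^q\rfloor$, for which $t_{n_{j+1}}\geqslant t_{n_j}^q$. Start at $u=\delta$, with $n_1$ so large that $3\sum_jv_{n_j}\leqslant\delta$. We obtain $F(t_{n_j},2\delta)\geqslant c\beta'^{\,j}$. The result follows because $\log n_j$ has order $q^j$ and $F$ is monotone in $t$. □

### 3·3. *False alarms*

For $0<\varepsilon<1$ and an integer $n_0$, define the alarm time $\tau=\inf\{n\geqslant n_0:\pi_n<\varepsilon\}$.

**LEMMA 4.** *Under the assumptions of Theorem 1, $\mathrm{pr}(\tau<\infty)=1$. There is $c_\varepsilon>0$, not depending on $G_0$, such that*

$$
\mathrm{pr}(B,\ C_\tau=k)\geqslant c_\varepsilon\,\mathrm{pr}(B)-O(n^{-c})
$$

*uniformly over events $B\subset\{\tau>n,\ |T_n-\mu_0|\leqslant\delta_0/2\}$ determined by $X_1,\ldots,X_n$.*

*Proof.* Since $C_n$ increases to the number of support points of $P$, we have $E\pi_n=\mathrm{pr}(C_n=k)\to0$. So $\tau$ is almost surely finite. Summing over its values gives

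$$
\mathrm{pr}(B,\ C_\tau=k)=E(1_B\pi_\tau)\geqslant(\varepsilon/2)\,\mathrm{pr}(B,\ \pi_\tau\geqslant\varepsilon/2).\tag{12}
$$

We must therefore control the jump at time $\tau$.

As a function of $x=X_{m+1}$, we have $\pi_{m+1}(x)=\hat g_m(x)/\hat f_m(x)$, where

$$
\begin{aligned}\hat f_m(x)&=E\{f_P(x)\mid X_1,\ldots,X_m\},\\ \hat g_m(x)&=E\{1(C_{m+1}=k)f(x\mid Y_{m+1})\mid X_1,\ldots,X_m\}\\ &\geqslant E\Bigl\{1(C_m=k)\int_{\{Y_1,\ldots,Y_m\}}f(x\mid y)P(dy)\Bigm|X_1,\ldots,X_m\Bigr\}.\end{aligned}\tag{13}
$$

Let $D_m$ be the event that either $|T_m-\mu(P)|>m^{-2/5}$, or $C_m\leqslant k$ and $U_m>(\log m)^2/m$. Its probability decreases faster than any power of $m$, by (6) and Lemma 2. Call time $m$ typical if

$$
\mathrm{pr}(D_m\mid X_1,\ldots,X_m)\leqslant m^{-2},\qquad|T_m-\mu_0|\leqslant3\delta_0/4.
$$

By Markov's inequality and (6), all $m\geqslant n$ are typical on $B$, apart from an event of probability $O(1/n)$. The $o(1)$ terms below are bounded by deterministic sequences.

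*Setting* A. Suppose that $m$ is large and typical, that $\pi_m\geqslant\varepsilon$, and that $M_{\mathscr Y}(x)\leqslant m^{3/8}$. The event $\{C_m=k\}\setminus D_m$ has positive posterior probability. Let $G$ be a value of $\bar P$ on this event. Then $|\mu(G)-T_m|\leqslant Cm^{-2/5}$, so $\rho(G)\leqslant\delta_0$. By (4), everywhere outside $D_m$,

$$
|f_P(x)-f_G(x)|\leqslant Cm^{-2/5}M_{\mathscr Y}(x)f_G(x)=o(1)f_G(x).
$$

On $\{C_m=k\}\setminus D_m$, the unseen mass contributes at most $U_mM_{\mathscr Y}(x)f_G(x)=o(1)f_G(x)$ to $f_P(x)$. The event $D_m$ contributes at most $m^{-2}M_{\mathscr Y}(x)f_G(x)$ to $\hat f_m(x)$. Thus (13) gives $\pi_{m+1}(x)\geqslant\pi_m-o(1)\geqslant\varepsilon/2$.

By (3), $\mathrm{pr}\{M_{\mathscr Y}(X_{m+1})>m^{3/8}\}\leqslant Cm^{-9/8}$. Summing over $m\geqslant n$ shows that $\mathrm{pr}(B,\ \pi_\tau<\varepsilon/2)=O(n^{-1/8})$, and (12) gives the result with $c_\varepsilon=\varepsilon/2$.

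*Setting* B. Large jumps are now possible, but we show that moderate ones are comparably likely. Put $\lambda_m=(2\log m)^{1/2}$ and fix $0<\zeta<\min(1/6,c_0/18)$.

*Step* 1: *a Lipschitz bound.* Summing over partitions expresses $\hat f_m$ and $\hat g_m$ as nonnegative combinations of the functions

$$
x\mapsto\int\phi(x-y)\prod_{i\in\Gamma}\phi(X_i-y)\,H(dy),\qquad\Gamma\subset\{1,\ldots,m\}.
$$

The logarithmic derivative of such a function is the mean of $y-x$ under the law proportional to $\exp\{-j(y-\bar x)^2/2\}H(dy)$. Here $j=|\Gamma|+1$ and $\bar x$ is the average of $x$ and the $X_i$, $i\in\Gamma$. For fixed $\bar x$, the mean of $(y-\bar x)^2$ under this law decreases with $j$, so it is at most $\int(y-\bar x)^2H(dy)$. Consequently, if $m$ is large and $\max_{i\leqslant m}|X_i|\leqslant3\lambda_m$, then

$$
|\hat f_m'|\leqslant10\lambda_m\hat f_m,\qquad|\hat g_m'|\leqslant10\lambda_m\hat g_m\quad\text{on }[-3\lambda_m,3\lambda_m].
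$$

*Step* 2: *central observations cause no large fall.* Divide $\{|x|\leqslant(1-\zeta)\lambda_m\}$ into intervals $J$ with lengths between $\lambda_m^{-2}$ and $2\lambda_m^{-2}$. If $\rho(P)\leqslant\delta_0$, then $P(I_1)\geqslant w_1/2$, so $\int_Jf_P\geqslant m^{-1+\zeta}$ for large $m$. Let $e_J$ be the fraction of $X_1,\ldots,X_m$ in $J$. Enlarge $D_m$ by the event that $\rho(P)\leqslant\delta_0$ and $|e_J/\int_Jf_P-1|>m^{-\zeta/4}$ for some $J$. By Chernoff's inequality, the preceding statements about $D_m$ and typical times remain true.

Call $m$ good if it is typical, $\tau>m$ and $\max_{i\leqslant m}|X_i|\leqslant3\lambda_m$. At a large good time, $\rho(P)\leqslant\delta_0$ outside $D_m$, and $e_J\geqslant m^{-1+\zeta}/2$. So (13) gives

$$
\int_J\hat f_m\leqslant\{1+o(1)\}e_J,\qquad\int_J\hat g_m\geqslant\{\pi_m-o(1)\}e_J.
$$

By Step 1 both integrands are constant on $J$ up to a factor $1+o(1)$. Hence $\pi_{m+1}(x)>\varepsilon/2$ for $|x|\leqslant(1-\zeta)\lambda_m$.

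*Step* 3: *the overshoot.* At a large good time, for $|y|\leqslant(1-2\zeta)\lambda_m$,

$$
\int_{|x|\leqslant3\lambda_m}1\{\pi_{m+1}(x)<\varepsilon/2\}\phi(x-y)\,dx\leqslant\frac{40}{\zeta}\int1\{\varepsilon/2\leqslant\pi_{m+1}(x)<\varepsilon\}\phi(x-y)\,dx.\tag{14}
$$

To see this, let $x^*$ be the infimum of the $x\in[0,3\lambda_m]$ with $\pi_{m+1}(x)<\varepsilon/2$, if there are any. By Step 2, $\pi_{m+1}(x^*)=\varepsilon/2$ and $x^*-y\geqslant\zeta\lambda_m$. The positive half-line therefore contributes at most $\phi(x^*-y)/(\zeta\lambda_m)$ to the left side. By Step 1, $\varepsilon/2\leqslant\pi_{m+1}<\varepsilon$ on $[x^*-1/(40\lambda_m),x^*]$. This interval contributes at least $\phi(x^*-y)/(40\lambda_m)$ to the integral on the right. The negative half-line is treated in the same way.

*Step* 4: *distant atoms rarely appear by the alarm time.* For large $m$, (9) and the normal tail estimate give

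$$
\bar H\{(1-2\zeta)\lambda_m\}\leqslant e^{-c_0\zeta\lambda_m^2/2}\bar H\{(1-3\zeta)\lambda_m\},\qquad\int_{|x|>(1+\zeta)\lambda_m}f_H\geqslant e^{-9\zeta^2\lambda_m^2}\bar H\{(1-3\zeta)\lambda_m\}.
$$

By the choice of $\zeta$, the first left side is at most $m^{-c}$ times the second.

Let $\mathscr O$ be the event that, for some typical $m$ with $n\leqslant m<\tau$, the value $Y_{m+1}$ is new and $|Y_{m+1}|>(1-2\zeta)\lambda_m$. Given the past, a new value has law $H$. Therefore

$$
\mathrm{pr}(\mathscr O)\leqslant n^{-c}\sum_{m\geqslant n}\mathrm{pr}\{\tau>m,\ m\text{ typical},\ |X_{m+1}|>(1+\zeta)\lambda_m\}.\tag{15}
$$

The parts of these probabilities with $\tau=m+1$ sum to at most one. When $\tau>m+1$ we have $\pi_{m+1}\geqslant\varepsilon$, so the remaining part of the $m$th term is at most

$$
\varepsilon^{-1}\mathrm{pr}\{m\text{ typical},\ C_{m+1}=k,\ |X_{m+1}|>(1+\zeta)\lambda_m\}.
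$$

If $m$ is typical then, apart from an event of probability $Ce^{-cm}$, we have $\rho(P)\leqslant\delta_0$ and each $I_j$ contains one of $Y_1,\ldots,Y_m$. In that case $C_{m+1}=k$ forces $Y_{m+1}\in\bigcup I_j$. So the last display is $O(m^{-1-\zeta})$, and (15) gives $\mathrm{pr}(\mathscr O)=O(n^{-c})$.

*Step* 5: *conclusion.* The event $B\cap\{C_n=k\}$ has probability at least $\varepsilon\,\mathrm{pr}(B)$. Remove from it an event of probability $O(n^{-c})$, so that all $m\geqslant n$ are typical, $Y_1,\ldots,Y_n$ lie in $\bigcup I_j$, the event $\mathscr O$ fails, and $\max_{i\leqslant m+1}|X_i-Y_i|\leqslant2\lambda_m$ for all $m\geqslant n$. On what remains, $m=\tau-1$ is good, $|Y_\tau|\leqslant(1-2\zeta)\lambda_m$ and $|X_\tau|\leqslant3\lambda_m$. Apply (14) conditionally on $X_1,\ldots,X_m$ and $Y_{m+1}$, and sum over $m$. This yields

$$
\varepsilon\,\mathrm{pr}(B)\leqslant(1+40/\zeta)\,\mathrm{pr}(B,\ \pi_\tau\geqslant\varepsilon/2)+O(n^{-c}).
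$$

Since $\zeta$ depends only on $H$, (12) completes the proof. □

### 3·4. *From the prior to fixed truths*

*Proof of Theorem* 1. If $\mathrm{pr}_G(\liminf\pi_n>0)>0$, then for some rational $\varepsilon$ and some $n_0$ the measure $G$ belongs to

$$
\mathscr S=\{G\in\mathscr G_k:\mathrm{pr}_G(\tau=\infty)\geqslant\varepsilon\}.
$$

This set is closed, because $\mathrm{pr}_G(\tau>m)$ is continuous in $G$ for each $m$. It suffices to show that $\mathscr S$ has empty interior, and that it is null under Condition 3.

If either assertion fails, we claim that there are $G_0\in\mathscr S$, $0<\delta\leqslant\delta_0/8$, $0<\beta<1$ and $n_1$ such that, for all small $t$ and all $u\in[\delta,3\delta]$,

$$
\int\mathrm{pr}_G(\tau=\infty)\,\nu_{t,u}(dG)\geqslant\beta F(t,u),\qquad\int\mathrm{pr}_G(n_1<\tau<\infty)\,\nu_{t,u}(dG)\leqslant\frac{\beta c_\varepsilon}{8}F(t,u).\tag{16}
$$

Suppose first that $\mathscr S$ has an interior point. As $n_1$ varies, the closed sets

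$$
\{G:\mathrm{pr}_G(n_1<\tau\leqslant m)\leqslant\varepsilon c_\varepsilon/8\text{ for all }m\}
$$

cover $\mathscr G_k$. By Baire's theorem one of them contains a nonempty open subset of $\mathscr S$. Choose $G_0$ in that subset, $\delta$ small and $\beta=\varepsilon$.

Suppose instead that Condition 3 holds and $\mathscr S$ has positive measure. Choose $G_0\in\mathscr S$ whose every neighbourhood meets $\mathscr S$ in positive measure, and choose $\delta$ small. The normalised measures $\nu_{t,u}$ then have densities bounded above and below on $\{\rho\leqslant u\}$, uniformly in $t$ and $u$. This gives the first inequality for some $\beta$, and dominated convergence gives the second for large $n_1$. The claim is proved.

We now show that (16) is impossible. Since $E_G\pi_n\geqslant\varepsilon\,\mathrm{pr}_G(\tau=\infty)$ for $n\geqslant n_0$, Lemma 3 gives $F(1/n,2\delta)\geqslant(\log n)^{-A}$ for some $A$ and all large $n$. Put $v=n^{-1/4}$ and

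$$
F_n(u)=E[(1-r)^n1\{r\leqslant n^{-1/2},\ \rho(\bar P)\leqslant u\}].
$$

The weight $(1-r)^n1(r\leqslant n^{-1/2})$ is a mixture of the indicators $1(r\leqslant t)$ with $0<t\leqslant n^{-1/2}$, so (16) also holds with this weight. Moreover $F_n(2\delta)\geqslant(\log n)^{-A}/4$ and $F_n\leqslant1$. As $F_n$ cannot double at each of about $\delta/(3v)$ steps, for large $n$ there is $u\in[2\delta,3\delta-3v]$ with

$$
F_n(u+3v)\leqslant2F_n(u).
$$

Let $B=\{\tau>n,\ |T_n-\mu_0|\leqslant u+v\}$. Given $P$, the values $Y_1,\ldots,Y_m$ all fall in $S$ with probability $(1-r)^m$, and conditionally on this the first $m$ observations are a sample from $f_{\bar P}$. By (6) and the first part of (16), $\mathrm{pr}(B)\geqslant\beta F_n(u)/2$ for large $n$.

On $B\cap\{C_\tau=k\}$ we have $C_n\leqslant k$. By Lemma 2 and (6), apart from an event of probability $C\exp(-cn^{1/2})$, we then have $r\leqslant n^{-1/2}$ and $\rho(\bar P)\leqslant u+3v$, and all $k$ points of $S$ occur among $Y_1,\ldots,Y_n$. In that case $Y_1,\ldots,Y_\tau$ all lie in $S$. Given $P$, the probability that this happens with $\tau>n$ is

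$$
\sum_{m>n}(1-r)^m\mathrm{pr}_{\bar P}(\tau=m)\leqslant(1-r)^n\mathrm{pr}_{\bar P}(n<\tau<\infty).
$$

The second part of (16) therefore gives

$$
\mathrm{pr}(B,\ C_\tau=k)\leqslant\frac{\beta c_\varepsilon}{8}F_n(u+3v)+Ce^{-cn^{1/2}}\leqslant\frac{\beta c_\varepsilon}{4}F_n(u)+Ce^{-cn^{1/2}}.
$$

Lemma 4 bounds the same probability below by $\beta c_\varepsilon F_n(u)/2-O(n^{-c})$. Hence $F_n(u)=O(n^{-c})$, which contradicts $F_n(u)\geqslant(\log n)^{-A}/4$. □

### 3·5. *The beta two-parameter process*

Theorem 1 applies to $\mathscr B(a,b,H)$ with any hyperprior on $(a,b)$, in either setting, when $H$ is nonatomic with full support. For this family Lemma 3 also excludes the weaker form of consistency.

**THEOREM 2.** *In Setting A or B, let $(P\mid a,b)\sim\mathscr B(a,b,H)$, where $H$ is fixed and nonatomic with support $\mathscr Y$, and $(a,b)$ has an arbitrary distribution on $(0,\infty)^2$. If $k\geqslant2$, there is $\beta<1$ such that $\liminf E_G\pi_n\leqslant\beta$ for all $G\in\mathscr G_k$ outside a meagre set. At these $G$, $\pi_n$ does not tend to one in probability.*

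*Proof.* Take $\beta=q^{-1/2}$. If one of the closed sets $\{G:E_G\pi_n\geqslant\beta\text{ for all }n\geqslant n_0\}$ has an interior point $G_0$, Lemma 3 gives $F(t,\delta_0)\geqslant\{\log(1/t)\}^{-3/4}$ for small $t$. We show that, on the contrary, $F(t,\delta_0)\leqslant C/\log(1/t)$ uniformly in $(a,b)$.

On the event defining $F(t,\delta_0)$ there are indices $i_1<\cdots<i_k$ with weights at least a constant $\eta\in(0,1/2)$, and the other weights sum to at most $t$. It follows that $\eta\leqslant V_{i_j}\leqslant1-\eta$ for $j<k$, that $V_{i_k}\geqslant1-t/\eta$, and that $V_i\leqslant t/\eta$ for all other $i<i_k$. So, for small $t$, the first of the sticks that are at least $\eta$ is at most $1-\eta$, and the $k$th is at least $1-t/\eta$. Given $(a,b)$ this has probability $xz$, where

$$
x=\mathrm{pr}(V\leqslant1-\eta\mid V\geqslant\eta),\qquad z=\mathrm{pr}(V\geqslant1-t/\eta\mid V\geqslant\eta).
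$$

The density of $\operatorname{logit}V$ is proportional to $e^{ay}(1+e^y)^{-a-b}$. This is log-concave, and hence so is the survival function. Therefore $z\leqslant(1-x)^s$, with

$$
s=\frac{\operatorname{logit}(1-t/\eta)-\operatorname{logit}\eta}{\operatorname{logit}(1-\eta)-\operatorname{logit}\eta}\geqslant c\log(1/t).
$$

Finally $x(1-x)^s\leqslant1/s$. □

## 4. REFERENCE DISTRIBUTIONS WITH HEAVIER TAILS

### 4·1. *A strongly consistent prior with infinitely many atoms*

If $H$ has heavier tails than a normal distribution, a new cluster can announce itself by a single extreme observation. The posterior can then jump past the alarm level, and false alarms can be made rare.

**THEOREM 3.** *Let $\mathscr Y=\Re$ and $f(x\mid y)=\phi(x-y)$. Let $H$ have a bounded, positive, continuously differentiable density $h$ with*

$$
\lim_{|y|\to\infty}\frac{h'(y)}{y\,h(y)}=0.\tag{17}
$$

*There is a prior of the form (2), with all $p_i>0$ almost surely and with every $\mathscr G_k$ in its support, that is strongly consistent at every $G_0\in\mathscr G_k$, for every $k\geqslant1$.*

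Logistic and Student $t$ densities satisfy (17). For $h(y)\propto\exp\{-(1+y^2)^{\gamma/2}\}$ with $\gamma>0$, Theorems 1 and 3 show that a prior with these properties exists if and only if $\gamma<2$.

The construction rests on the following lemma. Write $\ell=f_H/f_G$, and let

$$
R_n(G,r)=\prod_{i\leqslant n}\{1-r+r\ell(X_i)\}
$$

be the likelihood ratio of $(1-r)G+rH$ to $G$.

**LEMMA 5.** *Under the assumptions of Theorem 3, uniformly over $G$ supported in a fixed bounded interval,*

$$
\mathrm{pr}_G\Bigl\{\sup_nR_n(G,r)\exp(2nr^{3/2})>2\Bigr\}\to0\quad(r\to0).
$$

*Proof.* All estimates below are uniform in $G$. Let $Y$ have density proportional to $\phi(x-y)h(y)$, so that $(\log f_H)'(x)=E(Y-x)$. Put $\sigma^2=E(Y-x)^2$. Integration by parts and (17) give, for every $\eta>0$,

$$
\sigma^2=1+E\{(Y-x)(\log h)'(Y)\}\leqslant1+\sigma(\eta\sigma+\eta|x|+C_\eta).
$$

Hence $(\log f_H)'(x)=o(|x|)$. As $(\log f_G)'(x)=-x+O(1)$, it follows that $(\log\ell)'(x)/x\to1$ as $|x|\to\infty$. Also $\log\ell$ is bounded on compact sets.

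For large $u$, the set $\{\ell>u\}$ therefore consists of two half-lines, and doubling $u$ moves an endpoint $x$ by at most $1/|x|$. For every fixed $A$, the density $f_H$ varies by a factor $1+o(1)$ within distance $A/|x|$ of $x$. So $\Lambda(u)=\int_{\ell>u}f_H$ satisfies $\Lambda(2u)/\Lambda(u)\to1$. Iteration gives $\Lambda(Au)/\Lambda(u)\to1$ for each $A>0$, and, for large $u$,

$$
\Lambda(u)\geqslant cu^{-1/4},\qquad\Lambda(v)\leqslant C(u/v)^{1/4}\Lambda(u)\quad(0<v\leqslant u).
$$

Set $u=1/r$ and $\Lambda=\Lambda(u)$. For each $A>1$ we have $u\,\mathrm{pr}_G(\ell>u)\leqslant\Lambda-\Lambda(Au)+\Lambda/A$, so $\mathrm{pr}_G(\ell>u)=o(r\Lambda)$. Also

$$
E_G(\ell;\ \ell\leqslant u)=1-\Lambda,\qquad E_G(\ell^2;\ \ell\leqslant u)=\int_0^u\{\Lambda(v)-\Lambda\}\,dv=o(\Lambda/r),
$$

the last step by dominated convergence.

Fix $s>0$, and put $N=\lceil s/(r\Lambda)\rceil$ and $\tilde R_n=R_n(G,r)\exp(2nr^{3/2})$. With probability tending to one, $\ell(X_i)\leqslant u$ for all $i\leqslant N$. Kolmogorov's inequality and $r^{1/2}=o(\Lambda)$ then give, uniformly in $n\leqslant N$,

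$$
\log\tilde R_n\leqslant r\sum_{i\leqslant n}\{\ell(X_i)-1\}+2nr^{3/2}\leqslant-nr\Lambda/2+o_p(1).
$$

Thus, with probability tending to one, $\tilde R_n\leqslant2$ up to time $N$ and $\tilde R_N\leqslant2e^{-s/2}$.

For later times, let $z=r(\ell-1)$, which has mean zero. On $\{\ell>u\}$ we have $\{(1+z)^{1/2}-1\}^2\geqslant cr\ell$. So, for small $r$,

$$
E_G(1+z)^{1/2}=1-\tfrac12E_G\{(1+z)^{1/2}-1\}^2\leqslant1-cr\Lambda\leqslant\exp(-r^{3/2}).
$$

Hence $\tilde R_n^{1/2}$ is a supermartingale. Given $\tilde R_N\leqslant2e^{-s/2}$, the probability that $\tilde R_n$ later exceeds two is at most $e^{-s/4}$. Let $s\to\infty$. □

Choose $0<r_1\leqslant1/2$ and $0<r_{j+1}\leqslant r_j^7$ so that the probability in Lemma 5 at $r=r_j$ is at most $j^{-2}$ for every $G$ supported in $[-j,j]$. Let $L$ and $J$ be independent positive integers, with $\mathrm{pr}(L=l)=2^{-l}$ and $\mathrm{pr}(J\geqslant j)=1/j$. Given these, let $(W_1,\ldots,W_L)$ be uniform on the simplex. For the rest of this section, $r$ and $Q$ are defined not by (7) but by

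$$
r=r_J,\qquad\alpha=e^{1/r},\qquad Q=\sum_{i=1}^\infty\frac{\alpha}{(i+\alpha-1)(i+\alpha)}\,\delta_{Z_{L+i}}.
$$

The prior is the law of

$$
P=(1-r)G^*+rQ,\qquad G^*=\sum_{i=1}^LW_i\delta_{Z_i}.
$$

It has the form (2), its weights are positive, and its support contains every $\mathscr G_k$.

### 4·2. *Strong consistency*

*Proof of Theorem* 3. Fix $G_0\in\mathscr G_k$ and put $D=2k-1$. All almost sure statements refer to $\mathrm{pr}_{G_0}$. By the Borel–Cantelli lemma, almost surely for all large $j$,

$$
\sup_nR_n(G_0,r_j)\exp(2nr_j^{3/2})\leqslant2.\tag{18}
$$

Let $m_n$ be the marginal density of $X_1,\ldots,X_n$ divided by $\prod f_{G_0}(X_i)$, and put $m_n(A)=m_n\,\mathrm{pr}(A\mid X_1,\ldots,X_n)$. Then $E_{G_0}m_n(A)=\mathrm{pr}(A)$. For any events $A_n$, Markov's inequality and the Borel–Cantelli lemma give, almost surely for large $n$,

$$
m_n(A_n)\leqslant n^{3/2}\mathrm{pr}(A_n).\tag{19}
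$$

*Step* 1: *the denominator.* Let $z_n$ be the integral of $\prod_{i\leqslant n}f_{G^*}(X_i)/f_{G_0}(X_i)$ with respect to the prior, over $\{L=k\}$. Near $G_0$, the second derivatives of $\log f_G(x)$ in the $D$ parameters are bounded by $C(1+x^2)$. Apply Taylor's theorem and the law of the iterated logarithm for the score. Almost surely, the loglikelihood ratio tends to zero uniformly on a ball of radius $(n^{1/2}\log n)^{-1}$ about $G_0$.

Put $j_n=\min\{j:r_j\leqslant n^{-3}\}$, so that $j_n\to\infty$ and $j_n=O(\log\log n)$. Since $f_P\geqslant(1-r)f_{G^*}$, almost surely for large $n$,

$$
m_n\geqslant z_n/(2j_n),\qquad z_n\geqslant c(n^{1/2}\log n)^{-D}.\tag{20}
$$

Call events $A_n$ negligible if $m_n(A_n)=O(n^{-D/2-c})$ almost surely for some $c>0$. By (20), their posterior probabilities tend to zero almost surely.

*Step* 2: *localisation.* Almost surely $|T_n-\mu_0|\leqslant n^{-1/2}\log n$ for large $n$. So (6) and (19) show that $\rho(P)>2n^{-1/2}\log n$ is negligible.

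Let $N=\lceil(\log n)^2\rceil$. The atoms of $Q$ after the $N$th have total weight at least $1/(N+1)$, and each carries at most a fraction $1/N$ of this total. By Hoeffding's inequality, $\int\Delta\,dQ\geqslant c/N$ outside an event of prior probability $e^{-cN}$, which is negligible. By (5), $r\int\Delta\,dQ\leqslant C\rho(P)$. With $s_n=n^{-1/2}(\log n)^4$, we may therefore assume that

$$
r\leqslant s_n,\qquad\rho(G^*)\leqslant s_n.
$$

In particular $L\geqslant k$.

*Step* 3: *too many main atoms.* We use a prior mass comparison of the type in Rousseau & Mengersen (2011). Suppose that $L=l>k$ and $\rho(G^*)\leqslant s$, with $s$ small. Each $I_j$ contains an atom $Z_{i_j}$ of weight at least $c/l$. Let $i_0\leqslant l$ be any further index. There are at most $l^{k+1}$ choices of $i_0,\ldots,i_k$.

Fix one choice, and condition on the atoms other than $Z_{i_1},\ldots,Z_{i_k}$. This determines which weights make up each $G^*(I_j)$. The resulting vector $\{W_{i_0},G^*(I_1),\ldots,G^*(I_{k-1})\}$ is a volume-preserving linear image of a Dirichlet vector with $k+1$ positive integer parameters summing to $l$. Its density is therefore at most $l^k$.

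By (5), $W_{i_0}\leqslant Cs/\Delta(Z_{i_0})$, and each $G^*(I_j)$ lies in a fixed interval of length $Cs$. Given the weights as well, (5) confines each $Z_{i_j}$, $j\geqslant1$, to an interval of length $Cls$. Since $h$ is bounded,

$$
\mathrm{pr}\{L>k,\ \rho(G^*)\leqslant s\}\leqslant C\sum_l2^{-l}l^{3k+1}s^D\int\min(1,s/\Delta)\,dH\leqslant Cs^{D+1/2}.
$$

Let $B_i$ be this event with $s=s_{2^i}$. As a function of $n$, $m_n(B_i)$ is a nonnegative martingale with mean $\mathrm{pr}(B_i)$. By the maximal inequality and the Borel–Cantelli lemma, $\sup_nm_n(B_i)\leqslant i^2\mathrm{pr}(B_i)$ almost surely for large $i$. Taking $2^i\leqslant n<2^{i+1}$ shows that $\{L>k,\ \rho(G^*)\leqslant s_n\}$ is negligible.

*Step* 4: *the remainder.* We are left with $L=k$. By (5), the parameters of $G^*$ are within $Cs_n$ of those of $G_0$, up to order. The event that this holds, $r\leqslant n^{-3}$ and $C_n\neq k$ has prior probability at most $Cs_n^Dn^{-2}$. The event that $r\leqslant s_n$ and two observations share an atom of $Q$ has prior probability at most $n^2e^{-1/s_n}$. Both are negligible by (19).

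It remains to treat the event $A_n$ that $L=k$, $\rho(G^*)\leqslant s_n$, $n^{-3}<r\leqslant s_n$, and no atom of $Q$ is shared. For large $n$ we have $s_n^7\leqslant n^{-3}$, so $J=j_n-1$ on $A_n$. When the atoms of $Q$ are integrated out, each observation allocated to $Q$ contributes a factor $f_H(X_i)$. Hence, with $r=r_{j_n-1}$,

$$
m_n(A_n)\leqslant\frac{z_n}{j_n(j_n-1)}\sup\{R_n(G,r):G\in\mathscr G_k,\ \rho(G)\leqslant s_n\}.
$$

Put $\eta_n=n^{-1/3}$. Almost surely $\max_{i\leqslant n}|X_i|=O\{(\log n)^{1/2}\}$. So, for large $n$ and every $G$ in the supremum,

$$
f_{G_0}(X_i)/f_G(X_i)\leqslant\exp\{Cs_n(1+|X_i|)\}\leqslant1+\eta_n\quad(i\leqslant n).
$$

The inequality $1+(1+\eta_n)z\leqslant(1+z)^{1+\eta_n}$ for $z\geqslant0$ now gives

$$
R_n(G,r)\leqslant(1-r)^{-n\eta_n}R_n(G_0,r)^{1+\eta_n}.
$$

The first factor is at most $\exp(2rn^{2/3})\leqslant\exp(2+2nr^{3/2})$. By (18) the supremum is eventually at most $4e^2$. Then (20) gives $m_n(A_n)/m_n\leqslant8e^2/(j_n-1)\to0$. □

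*Remark.* Without Condition 3, the exceptional set in Theorem 1 can have full measure. The example is in the spirit of Cover (1973). Take the normal kernel, $\mathscr Y=[0,1]$ and $k=1$. Let $\mathrm{pr}(J=j)=2^{-j}$, let $Z$ be uniform on $\{i2^{-J}:1\leqslant i\leqslant2^J\}$, and let $P=(1-r)\delta_Z+rQ_0$. Here $r=\exp(-2^J)$ and $Q_0$ is a fixed measure with infinitely many atoms.

Almost every $\theta$ satisfies $|\theta-i2^{-j}|\geqslant c4^{-j}$ for all $i$ and $j$, for some $c>0$. Take $G_0=\delta_\theta$. The grid point nearest to $\theta$ at the level with $n^2\leqslant2^j<2n^2$ gives $m_n\geqslant cn^{-4}$ eventually. If $2^J\leqslant n^{1/10}$, then $\rho(P)\geqslant cn^{-2/5}$ by (5), so this event has vanishing posterior probability by (6) and (19). The event $\{2^J>n^{1/10},\ C_n>1\}$ has prior probability at most $n\exp(-n^{1/10})$, so (19) disposes of it too. Hence $\pi_n\to1$ almost surely.

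## 5. DISCUSSION

Under the conditions of Theorem 1, no choice of stick-breaking law, hyperprior or fixed truncation level above $k$ can substitute for prior mass on mixtures with exactly $k$ components. At a generic truth, an analyst who follows the posterior as data accumulate will see it reject the correct number of clusters, with arbitrarily high odds, infinitely often. For normal mean mixtures on the line, Theorem 3 identifies a way out through the reference distribution. Its prior is built to prove existence, and the bound obtained on $1-\pi_n$ decreases very slowly, so we do not recommend it for data analysis.

Theorem 1 concerns almost sure behaviour. It does not by itself exclude convergence in probability, since the times at which $\pi_n$ is small may be very sparse. Kernels whose support moves with the parameter, as in Ascolani et al. (2023), are not regular. Neither is the normal kernel with both mean and variance mixed, for which Condition 2 fails. Finally, Setting B takes $H$ and the kernel variance as fixed. We have not determined whether an unbounded hyperprior on the variance of a normal $H$, as used by Ishwaran & Zarepour (2000), changes the answer.

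## REFERENCES

ALAMICHEL, L., BYSTROVA, D., ARBEL, J. & KON KAM KING, G. (2024). Bayesian mixture models (in)consistency for the number of clusters. *Scand. J. Statist.* **51**, 1619–60.

ASCOLANI, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

ASCOLANI, F., LIJOI, A., REBAUDO, G. & ZANELLA, G. (2023). Clustering consistency with Dirichlet process mixtures. *Biometrika* **110**, 551–8.

CHEN, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23**, 221–33.

COVER, T. M. (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.* **1**, 862–71.

DEMBO, A. & PERES, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22**, 106–17.

FREEDMAN, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36**, 454–6.

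GASSIAT, E. & VAN HANDEL, R. (2014). The local geometry of finite mixtures. *Trans. Am. Math. Soc.* **366**, 1047–72.

GUHA, A., HO, N. & NGUYEN, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli* **27**, 2159–88.

ISHWARAN, H. & ZAREPOUR, M. (2000). Markov chain Monte Carlo in approximate Dirichlet and beta two-parameter process hierarchical models. *Biometrika* **87**, 371–90.

MILLER, J. W. (2023). Consistency of mixture models with a prior on the number of components. *Depend. Model.* **11**, 20220150.

MILLER, J. W. & HARRISON, M. T. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. *Adv. Neural Info. Proces. Syst.* **26**, 199–206.

MILLER, J. W. & HARRISON, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.* **15**, 3333–70.

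NOBILE, A. (1994). *Bayesian Analysis of Finite Mixture Distributions*. Ph.D. thesis, Carnegie Mellon University.

OHN, I. & LIN, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. *Bernoulli* **29**, 1195–218.

ROUSSEAU, J. & MENGERSEN, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Statist. Soc.* B **73**, 689–710.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahr. verw. Geb.* **4**, 10–26.

SHIRYAEV, A. N. (1963). On optimum methods in quickest detection problems. *Theory Prob. Applic.* **8**, 22–46.

ZENG, C., MILLER, J. W. & DUAN, L. L. (2023). Consistent model-based clustering using the quasi-Bernoulli stick-breaking process. *J. Mach. Learn. Res.* **24**(153), 1–32.
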